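# Riemannian Exp-concave Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-concavity is a standard route to fast rates in online convex optimization: Online Newton Step (ONS) obtains logarithmic regret from one gradient per round. On Riemannian manifolds, no efficient first-order method is known to benefit from it, and the best guarantee is the $O(T^{1/2})$ regret of gradient descent. The obstacle is that the hyperplanes defined by gradients at different points are generally not affine in any common chart. In this paper, we determine the optimal exponent on Hadamard manifolds and show that it depends on the *smoothness of the curvature*. If the curvature tensor has $k$ bounded covariant derivatives, a deterministic polynomial-time algorithm attains $\tilde O(T^{1/(k+2)})$ regret. Conversely, every learner that makes polynomially many calls to the usual geometric operations suffers $\Omega(T^{1/(k+2)})$ regret, already in dimension $O(\log T)$. Under curvature bounds alone, ONS therefore has no Riemannian counterpart, and gradient descent is optimal. On positive definite matrices and hyperbolic spaces, our algorithm achieves $T^{o(1)}$ regret.

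## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal K$, pays $f_t(x_t)$, and observes a subgradient $g_t$. Its performance is measured by
$$\mathrm{Regret}_T:=\sum_{t=1}^T f_t(x_t)-\inf_{u\in\mathcal K}\sum_{t=1}^T f_t(u).$$
Three guarantees are classical in $\mathbb R^n$. Gradient descent has $O(\sqrt T)$ regret on convex losses and $O(\log T)$ regret on strongly convex losses. On exp-concave losses, ONS has $O(n\log T)$ regret (Hazan et al., 2007).

Wang et al. (2021) carried the first two guarantees to geodesically convex (gsc-convex) losses on Hadamard manifolds, using Riemannian online gradient descent (R-OGD). To our knowledge, the third has remained open, although such losses arise naturally. Consider Gaussian prediction with a Kronecker covariance $\Sigma=A\otimes B$ of determinant one. Along a geodesic, the loss $f=y^\top\Sigma^{-1}y$ is a nonnegative combination of exponentials, so $(f')^2\le ff''$. It is thus exp-concave on bounded sets, but its Hessian can be singular. We ask:

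> *Does geodesic exp-concavity let an efficient first-order learner reach logarithmic regret? If not, what is the optimal rate?*

A gradient at $x_t$ informs us about the comparator through $u\mapsto\langle g_t,\mathrm{Exp}^{-1}_{x_t}u\rangle$. ONS sums the squares of these functions into one quadratic form, which is possible only when they are affine. Hu et al. (2023) met the same non-convex hyperplanes in projection-free learning. They showed that a short step against a hyperplane with margin approaches every point behind it, even if those points form a non-convex set. We use this *infeasible projection* to join local second-order learners into a global one.

**Table 1:** Regret of efficient first-order learners on exp-concave losses. Here $\tilde O$ hides polynomials in the dimension $n$ and in $\log T$. The previous upper bound was $O(T^{1/2})$ in every row.

| Geometry | Upper bound | Lower bound |
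|---|---|---|
| bounded curvature | $O(T^{1/2})$, R-OGD | $\Omega(T^{1/2})$, Thm. 3 |
| $k$ bounded derivatives of curvature | $\tilde O(T^{1/(k+2)})$, Thm. 1 | $\Omega(T^{1/(k+2)})$, Thm. 3 |
| positive definite matrices, hyperbolic space | $\tilde O(e^{\sqrt{8\ln n\ln T}})$, Thm. 2 | |

Table 1 collects our results:

- For every $k$, we identify $1/(k+2)$ as the best exponent of $T$ among regret bounds that are polynomial in the dimension.
- On totally geodesic submanifolds of the positive definite matrices, which include the example above, we reduce the regret from $T^{1/2}$ to $T^{o(1)}$.
- We separate efficient from inefficient learning. On our hard instances, a learner that knows the whole manifold has $O(\log^2T)$ regret.

The proofs face two difficulties. For the upper bound, each restart of a local learner has a fixed cost, and the adversary can force many restarts. We arrange that every restart produces a separating hyperplane whose margin pays this cost. For the lower bound, the learner must be made to visit many places although the comparator is fixed. We achieve this by revealing the comparator through a random walk, and we hide independent curvature between each visited place and the comparator.

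## 2 Related Work

We first discuss the Euclidean tools that we borrow, and then work on manifolds.

### 2.1 Online Learning in Euclidean Space

**Second-order methods and constraints.** Our inner update is ONS (Hazan et al., 2007). Garber and Kretzu (2022) built projection-free algorithms on infeasible projections, and later treated exp-concave losses (Garber and Kretzu, 2023). Our handling of constraints adapts the penalty reduction of Cutkosky and Orabona (2018).

**Fixed points and chaining.** Learning a map and playing its fixed point is the method of Gordon et al. (2008) for $\Phi$-regret. Multiscale polynomial approximation comes from online nonparametric regression (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015), where the exponent deteriorates with the dimension. We avoid this deterioration by betting on the movement of our own iterates, in the spirit of Vovk (2008).

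### 2.2 Online Learning and Optimization on Manifolds

**Online learning.** Roux et al. (2025) and Sahinoglu and Shahrampour (2025) removed curvature factors from regret bounds, through implicit updates and horospherical convexity respectively. Closest to our question, Paris (2021) analyzed exponential weights with barycenters in metric spaces. That method averages over the whole domain, and Proposition 1 is a first-order variant of it.

**Offline optimization.** Criscitiello et al. (2023) asked for a Riemannian ellipsoid method and pointed out the difficulty of transporting ellipsoids. A recent preprint (arXiv:2612.25727) gives such a method on locally symmetric manifolds. Offline methods can query one function repeatedly, whereas we see each loss once.

## 3 Preliminaries and Assumptions

**Riemannian manifolds.** We write $d$ for the distance, $\mathrm{Exp}$ for the exponential map, $\Gamma_x^y$ for parallel transport along the geodesic from $x$ to $y$, and $\mathrm{Rm}$ for the curvature tensor. Tensors are measured in the multilinear operator norm unless marked $\|\cdot\|_F$.

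**Geometry oracle.** Points and tangent vectors are given in a global chart. One call returns the metric at a point, or a value of $\mathrm{Exp}$, $\mathrm{Exp}^{-1}$, $\Gamma$, or the metric projection $\Pi_{\mathcal K}$. A learner is *efficient* if it makes $\mathrm{poly}(n,T)$ calls.

**Assumption 1.** The manifold $\mathcal M$ is Hadamard, with dimension $n\ge2$ and sectional curvature in $[\kappa,0]$. The set $\mathcal K$ is closed and gsc-convex, with diameter at most $D$, where $D\geq1$.

**Assumption 2.** Each $\exp(-\alpha f_t)$ is geodesically concave on $\mathcal K$. The learner observes $f_t(x_t)$ and a subgradient $g_t$ at $x_t$ with $\|g_t\|\le G$. The loss may depend on $x_t$, as the guarantees of ONS and R-OGD also allow.

**Definition 1.** Let $\zeta:=\sqrt{-\kappa}(D+1)\coth(\sqrt{-\kappa}(D+1))$ and $\beta:=\frac14\min\{\alpha,1/(\zeta G(D+1))\}$.

**Definition 2.** The *field* of $u\in\mathcal K$ at an anchor $a\in\mathcal K$ is
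$$w_{a,u}(z):=\Gamma_y^a\,\mathrm{Exp}_y^{-1}u,\qquad y=\mathrm{Exp}_az,\quad z\in T_a\mathcal M.$$
For $B\ge1$, we call $\mathcal K$ *$(k,B)$-regular* if $\|\mathrm D^lw_{a,u}(z)\|\le B\,l!\,4^l$ for all $a,u\in\mathcal K$, $\|z\|\le\frac14$ and $1\le l\le k+1$.

In Euclidean space the field is $u-a-z$, so its value at zero determines it by a linear rule. On a manifold we will learn its shape as well.

## 4 Warm-up: the High-level Idea

We divide time into epochs. During an epoch, a subroutine works within distance $\rho\le\frac14$ of a fixed anchor. When it needs to leave, it returns a direction $\theta$, and the anchor takes a shortened step in that direction.

**Algorithm 1: Anchored Riemannian ONS**

Choose $a\in\mathcal K$ and start the subroutine. For $t=1,\dots,T$:

1. Receive $z_t\in T_a\mathcal M$ with $\|z_t\|\le\rho$. Set $y_t=\mathrm{Exp}_az_t$ and play $x_t=\Pi_{\mathcal K}y_t$.
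2. Let $o_t=-\mathrm{Exp}^{-1}_{y_t}x_t/d(x_t,y_t)$, or $o_t=0$ if $x_t=y_t$. Send the subroutine
$$h_t=\beta\,\Gamma_{y_t}^a\big(\Gamma_{x_t}^{y_t}g_t+\zeta G\,o_t\big).$$
3. If the subroutine returns $\theta$, set $a\leftarrow\Pi_{\mathcal K}\mathrm{Exp}_a(\theta/(2\zeta))$ and restart it.

Write $s_t(u):=-\langle h_t,w_{a,u}(z_t)\rangle$, where $a$ is the anchor of round $t$.

**Lemma 1.** (Proof in Appendix A.1) Under Assumptions 1 and 2, we have $\|h_t\|\le\frac14$, and for all $u\in\mathcal K$,
$$\beta\big(f_t(x_t)-f_t(u)\big)\le s_t(u)-s_t(u)^2.$$

**Lemma 2.** (Proof in Appendix A.2) Let $\lambda=64c/\rho^2$. Suppose every epoch $I$ ends with a vector $\theta$ satisfying
$$\sum_{t\in I}\big(s_t(u)-s_t(u)^2\big)\le\lambda\langle\theta,\mathrm{Exp}_a^{-1}u\rangle-\frac\lambda2\|\theta\|^2+c+\epsilon|I|\qquad\forall u\in\mathcal K,\tag{1}$$
and that $\|\theta\|>\rho/4$ except possibly in the last epoch. Then
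$$\beta\,\mathrm{Regret}_T\le\lambda\zeta D^2+c+\epsilon T.$$

**Remark 1.** Up to the term $\epsilon|I|$, every comparator that beats the learner in a completed epoch satisfies $\langle\theta,\mathrm{Exp}_a^{-1}u\rangle\ge\|\theta\|^2/4$. The epoch therefore acts as a Riemannian separation oracle with margin, and Step 3 is an infeasible projection step as in Hu et al. (2023, Lemma 2). This is why the number of epochs does not appear in the bound.

## 5 Riemannian ONS with Smooth Curvature

We now build a subroutine that satisfies (1). Its starting point is that smooth curvature gives smooth fields.

**Lemma 3.** (Proof in Appendix B.1) Under Assumption 1:

1. If $\|\nabla^j\mathrm{Rm}\|\le F$ for $1\le j\le k$, then $\mathcal K$ is $(k,B)$-regular with $B$ depending only on $k,\kappa,F,D$.
2. If $\mathcal M$ is a totally geodesic submanifold of the positive definite matrices with the affine-invariant metric, then $\mathcal K$ is $(k,40(D+1))$-regular for every $k$.

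The subroutine runs ONS over polynomial fields and plays a zero of its current estimate. To get the optimal exponent, it adds corrections at $L$ finer scales.

Identify $T_a\mathcal M$ with $\mathbb R^n$ and fix $k\ge1$. A *cell* is an interval of rounds with a level in $\{1,\dots,L\}$. In each round, one cell $C_j$ of each level is open. The center $z_C$ of a cell is the first point chosen in it.

A parameter $\Theta$ consists of a vector $\theta$, a symmetric matrix $H$, a matrix $S$, and a matrix $P_C$ for each cell. In round $t$ it represents the field
$$w_t(\Theta;z):=\theta-Hz+S\psi(z)+\sum_{j=1}^L\nu_jP_{C_j}\,\mu\Big(\frac{z-z_{C_j}}{\rho_j}\Big).$$
With $\bar y=y/\max\{1,\|y\|\}$, the features and scales are
$$\psi(z)=\big((8\sqrt n\,z)^{\otimes l}\big)_{l=2}^k,\qquad\mu(y)=(k+1)^{-2}\big(\bar y^{\otimes l}\big)_{l=0}^k,$$
$$\rho_j=2^{-j}\rho,\qquad\tau_j=\frac{2^{-j}}{20(L+2)},\qquad\nu_j=\frac{2B'\rho_j^{k+1}}{\tau_j},\qquad B'=(k+1)^3(k+1)!\,8^{k+1}n^{k/2}B.$$
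Parameters carry the Frobenius inner product. Let $\mathcal C=\{\Theta:I\preceq H\preceq\zeta I,\ \|S\|_F\le B\}$. Let $A_0$ act as $\lambda I$ on $\theta$ and as the identity on the other coordinates.

**Algorithm 2: One epoch**

Let $\Theta_1$ have $H=I$ and all other entries zero. Open a cell at each level, and write $\Theta^{(j)}$ for the iterate at the opening of $C_j$. For $t=1,2,\dots$:

1. Extrapolate: $\hat\Theta_t=\Theta_t+\sum_{j=1}^L(\Theta_t-\Theta^{(j)})$.
2. Output $z_t$ with $\|z_t\|\le\rho$ and $\|w_t(\hat\Theta_t;z_t)\|\le\rho_L/(10T)$.
3. Receive $h_t$ and define $b_t$ by $\langle b_t,\Theta\rangle=\langle h_t,w_t(\Theta;z_t)\rangle$.
4. Set $A_t=A_{t-1}+b_tb_t^\top$. Let $\Theta_{t+1}$ be the $A_t$-norm projection of $\Theta_t-A_t^{-1}b_t$ onto $\mathcal C$.
5. Find the least $j$, if any, with $\|\Theta_{t+1}-\Theta^{(j)}\|_{A_t}>\tau_j$. Replace the cells of levels $j,\dots,L$ by new ones.
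6. If the component $\theta$ of $\Theta_{t+1}$ has norm above $\rho/4$, return it.

A newly opened cell has $P_C=0$, so Step 2 does not need its center.

**Lemma 4.** (Proof in Appendix B.2) Let $\mathcal K$ be $(k,B)$-regular and $\rho\le1/(4000nB)$. If $L\ge1$, assume also that $\rho\le1/(40(L+2)B')$. Set
$$c=2(L+2)n^{k+1}\ln(1+T)+n\zeta^2+B^2,\qquad\epsilon=\frac1T+B(4\rho_L)^{k+1}+(L+2)\sum_{j=1}^L\nu_j^2,$$
and $\lambda=64c/\rho^2$. Then Step 2 can be carried out by iterating a $\frac12$-contraction, and (1) holds after every round.

**Theorem 1.** (Proof in Appendix B.3) Under Assumptions 1 and 2, suppose $\|\nabla^j\mathrm{Rm}\|\le F$ for $1\le j\le k$, where $k\ge1$. Then Algorithm 1 with $L=\lceil\log_2T\rceil$ and a suitable $\rho$ has
$$\mathrm{Regret}_T=O\big(n^{2k+2}\,T^{1/(k+2)}\log^4T\big).$$
The constant depends only on $k,\kappa,F,D,G,\alpha$.

When all derivatives are controlled, we can drop the cells and raise the degree.

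**Theorem 2.** (Proof in Appendix B.3) Under Assumptions 1 and 2, let $\mathcal M$ be a totally geodesic submanifold of the positive definite matrices. Then Algorithm 1 with $L=0$, $k=\lceil\sqrt{2\ln T/\ln n}\,\rceil$ and a suitable $\rho$ has
$$\mathrm{Regret}_T\le\mathrm{poly}(n,D,G,1/\alpha)\cdot e^{\sqrt{8\ln n\ln T}}\log T.$$

This covers Kronecker-structured covariances and, after rescaling the metric, hyperbolic spaces.

**Remark 2.** Each round makes $O(1)$ geometry calls. As is customary for ONS, we treat Step 4 as exact. It is a convex quadratic program with semidefinite and norm constraints, and inverse-polynomial accuracy suffices in (4) below. The time per round is $\mathrm{poly}(n^k,T)$ in Theorem 1 and $\mathrm{poly}(n)\,e^{O(\sqrt{\ln n\ln T})}$ in Theorem 2.

## 6 Lower Bounds with a Geometry Oracle

We now show that the exponent of Theorem 1 cannot be improved, and that R-OGD is optimal when $k=0$.

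**Theorem 3.** (Proof in Appendix C.1) For every $k\ge0$ there are $c,C,T_0>0$ with the following property. Let $T\ge T_0$ and $n\ge C\ln(Q+T)$. Consider any randomized learner that makes at most $Q$ geometry calls and has otherwise unlimited computation. Then there exist

- an $n$-dimensional Hadamard manifold with curvature in $[-2,-\frac12]$ and $\|\nabla^j\mathrm{Rm}\|\le1$ for $1\le j\le k$,
- a set $\mathcal K$ as in Assumption 1 with $D=2$, and
- an adversary obeying Assumption 2 with $\alpha=G=1$,

such that $\mathbb E[\mathrm{Regret}_T]\ge cT^{1/(k+2)}$. For a deterministic learner, the losses can be fixed in advance.

The hard manifold is hyperbolic space with many thin lenses placed in a random direction. The learner is unlikely to find them, but they bend the geodesics that lead to the comparator. The limit on geometry calls is essential:

**Proposition 1.** (Proof in Appendix C.2) Under Assumptions 1 and 2, a learner that knows $\mathcal M$ and $\mathcal K$ and has unlimited time can guarantee
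$$\mathrm{Regret}_T\le\frac n\beta\big(\zeta+\ln(2(D+1)T)\big)+2G.$$

## 7 Conclusion and Perspective

We have determined the optimal exponent of regret for efficient first-order learning with exp-concave losses on Hadamard manifolds. Curvature bounds alone give no improvement over gradient descent, while each further derivative of the curvature lowers the exponent.

Several questions remain. Theorem 2 does not reach $\mathrm{poly}(n)\log T$, and Theorem 3 says nothing about a manifold given by explicit formulas. The optimal polynomial-time rate on positive definite matrices is therefore still unknown. Our hard losses are also nonsmooth and react to the current play. Smooth losses, or randomization against an oblivious adversary, may allow better rates.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 1

We have $\|h_t\|\le2\beta\zeta G\le1/(2(D+1))\le\frac14$. Since $d(y_t,u)\le D+1$, also $|s_t(u)|\le\frac12$.

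Drop the index $t$. Let $r=-\langle g,\mathrm{Exp}_x^{-1}u\rangle$, and let $\gamma:[0,1]\to\mathcal K$ be the geodesic from $x$ to $u$. For $0<\alpha'\le\alpha$, the function $\tau\mapsto\exp(\alpha'(f(x)-f(\gamma(\tau))))$ is concave, equals $1$ at zero, and is at most $e^{\alpha'r\tau}$. Hence
$$f(x)-f(u)\le\frac1{\alpha'}\ln(1+\alpha'r).\tag{2}$$
Take $\alpha'=4\beta$. Since $\ln(1+q)\le q-q^2/4$ on $(-1,1]$, we get $\beta(f(x)-f(u))\le\beta r-(\beta r)^2$. The map $q\mapsto q-q^2$ increases for $q\le\frac12$, so it suffices to prove $\beta r\le s(u)$.

This is an equality if $x=y$. Otherwise, Lemma 7(2) gives
$$-\langle\Gamma_x^yg,\mathrm{Exp}_y^{-1}u\rangle\ge r-\zeta G\,d(x,y),$$
and Lemma 7(3) and 7(4) give $-\langle o,\mathrm{Exp}_y^{-1}u\rangle\ge d(x,y)$. Adding $\zeta G$ times the second inequality to the first proves the claim. ∎

### A.2 Proof of Lemma 2

For each epoch, including the last, let $a'=\Pi_{\mathcal K}\mathrm{Exp}_a(\theta/(2\zeta))$. By Lemma 7(1) and 7(4),
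$$\langle\theta,\mathrm{Exp}_a^{-1}u\rangle\le\zeta\big(d(a,u)^2-d(a',u)^2\big)+\tfrac14\|\theta\|^2.$$
The right side of (1) is therefore at most
$$\lambda\zeta\big(d(a,u)^2-d(a',u)^2\big)+\Big(c-\frac\lambda4\|\theta\|^2\Big)+\epsilon|I|.$$
The middle term is negative when $\|\theta\|>\rho/4$, and is at most $c$ in the last epoch. Summing over epochs and applying Lemma 1 finishes the proof. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 3

A symmetric multilinear map between Euclidean spaces attains its norm on the diagonal (Banach, 1938). It thus suffices to bound the derivatives of $\tau\mapsto w_{a,u}(z+\tau e)$ at zero, for unit vectors $e$.

**Part 1.** Here "bounded" means bounded in terms of $k,\kappa,F,D$. For a family of geodesics $\gamma(s,\tau)$, $s\in[0,1]$, put $V=\partial_s\gamma$ and $J_i=D_\tau^i\partial_\tau\gamma$. An *expression of order $i$* is a finite sum of terms obtained by nesting the tensors $\nabla^l\mathrm{Rm}$ with $l\le i$, applied to $V$ and to the fields $J_l,D_sJ_l$ with $l<i$.

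We have $D_\tau V=D_sJ_0$ and $[D_\tau,D_s]=\mathrm{Rm}(J_0,V)$, so $D_\tau$ raises the order by at most one. Differentiating the Jacobi equation gives, by induction,
$$D_s^2J_i+\mathrm{Rm}(J_i,V)V=Y_i,\qquad D_\tau^{i+1}V=D_sJ_i+Y_i',\tag{3}$$
where $Y_i,Y_i'$ have order $i$ and $Y_0=Y_0'=0$.

First take $\gamma(s,\tau)=\mathrm{Exp}_a(s(z+\tau e))$. At $s=0$, all $J_i$ and $D_sJ_i$ vanish except $D_sJ_0=e$. Grönwall's inequality and (3) then bound $J_i$ and $D_sJ_i$ for $i\le k$.

Let $E$ be the parallel transport in $s$ of a fixed unit vector $e'\in T_a\mathcal M$. Commuting derivatives in $D_sE=0$ expresses $D_sD_\tau^iE$, for $i\le k+1$, through lower $\tau$-derivatives of $E$ and quantities already bounded. Integration in $s$ bounds $D_\tau^iE$.

Next take the family of geodesics from $\mathrm{Exp}_a(z+\tau e)$ to $u$, and mark its fields with tildes. For $i\le k$, the boundary values $\tilde J_i(0)=J_i(1)$ and $\tilde J_i(1)=0$ are bounded. Nonpositive curvature and (3) give $\|\tilde J_i\|''\ge-\|\tilde Y_i\|$ in the weak sense. Inductively, this bounds $\tilde J_i$, then $D_s^2\tilde J_i$ by (3), and hence $D_s\tilde J_i$. So $D_\tau^l\tilde V$ is bounded for $l\le k+1$. The claim follows from the Leibniz rule applied to
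$$\langle w_{a,u}(z+\tau e),e'\rangle=\langle\tilde V(0,\tau),E(1,\tau)\rangle.$$

**Part 2.** After a congruence, $a=I$. Then $u$ is a matrix $U$ with spectrum in $[e^{-D},e^D]$, and $w_{a,u}(Z)=\log(e^{-Z/2}Ue^{-Z/2})$.

Fix $\|Z_0\|_F\le\frac14$ and $\|Z\|_F=1$. For complex $\tau$ with $|\tau|\le\frac14$, put $Y=Z_0+\tau Z$, $E=e^{-Y/2}$ and $M=EUE$. We have $\|E^{\pm1}\|\le e^{1/4}$ and $\|e^Y-I\|\le\frac23$. For $s\ge0$, the Hermitian part of $se^Y+U$ is thus at least $(s/3+e^{-D})I$. Since $s+M=E(se^Y+U)E$, the resolvent $R_s=(s+M)^{-1}$ exists and satisfies
$$\|R_s\|\le\frac5{s+e^{-D}},\qquad\|MR_s\|\le\min\Big\{6,\frac{10e^D}s\Big\}.$$
In particular, $\log M$ is holomorphic in $\tau$. Moreover $M'=(E'E^{-1})M+M(E^{-1}E')$, and both bracketed factors have Frobenius norm at most one. Therefore
$$\|(\log M)'\|_F=\Big\|\int_0^\infty R_sM'R_s\,ds\Big\|_F\le2\int_0^\infty\|R_s\|\,\|MR_s\|\,ds\le60\ln(1+e^{2D})+100.$$
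This is at most $160(D+1)$. So $\log M$ stays within $40(D+1)$ of its value at $\tau=0$, and Cauchy's estimate on the disc of radius $\frac14$ gives the claim. ∎

### B.2 Proof of Lemma 4

Regard every block $P_C$ as present from the start. It remains zero until its cell opens, because it is unconstrained and $A_t$ does not couple it to other coordinates.

Put $\Delta_{j,t}=\Theta_t-\Theta^{(j)}$. Step 5 ensures $\|\Delta_{j,t}\|_{A_{t-1}}\le\tau_j$, and $\sum_j\tau_j\le\frac1{40}$.

The map $\mu$ is $1$-Lipschitz and bounded by one. On the ball $\|z\|\le\rho$, the map $\psi$ is $384n\rho$-Lipschitz and vanishes at zero. The conditions on $\rho$ give $\nu_j\le\rho_j$. Consequently, on this ball,
$$\|w_t(\Theta;z)\|\le\Big(\lambda^{-1/2}+\|z\|+\|\psi(z)\|+\sum_j\nu_j\Big)\|\Theta\|_{A_0}\le4\rho\|\Theta\|_{A_0}.$$
In particular, $\|b_t\|_{A_0^{-1}}\le1$.

**Finding a zero.** The components of $\hat\Theta_t$ satisfy $\|\hat\theta\|\le\frac\rho4+\frac\rho{40}$, $\hat H\succeq\frac{39}{40}I$ and $\|\hat S\|_F\le2B$. The block of $C_j$ is the same in $\Theta_t,\Delta_{1,t},\dots,\Delta_{j,t}$. Its norm in $\hat\Theta_t$ is thus at most
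$$(j+1)\tau_j+\sum_{i>j}\tau_i\le(j+2)\tau_j\le2^{-j}/20.$$
Write $w_t(\hat\Theta_t;z)=\hat\theta-\hat Hz+N(z)$. On the ball, $N$ is $(\frac14+\frac1{20})$-Lipschitz and bounded by $(\frac14+\frac1{20})\rho$. Hence $z\mapsto\hat H^{-1}(\hat\theta+N(z))$ is a $\frac12$-contraction of the ball into itself, which implements Step 2. Also,
$$\|w_t(\hat\Theta_t;z)-w_t(\hat\Theta_t;z')\|\ge\tfrac12\|z-z'\|.$$

**Staying near the centers.** Suppose $C_j$ opened in round $t_0$ and is still open in round $t$. The coarser cells are unchanged, so
$$\hat\Theta_t-\hat\Theta_{t_0}=(j+1)\Delta_{j,t}+\sum_{i>j}\Delta_{i,t}.$$
This has $A_0$-norm at most $2^{-j}/20$. The parameter $\hat\Theta_{t_0}$ vanishes on all cells opened in round $t_0$ or later, so it represents the same field in rounds $t_0$ and $t$. The two estimated fields thus differ by at most $\rho_j/5$. Including the two tolerances from Step 2,
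$$\|z_t-z_{C_j}\|\le2\big(\rho_j/5+\rho_L/5\big)\le\rho_j.$$

**The comparator.** Fix $u$ and let $w=w_{a,u}$. Let $\mathcal T_y$ be the degree-$k$ Taylor polynomial of $w$ at $y$. Choose $(\theta^*,H^*,S^*)$ to represent $\mathcal T_0$. Then $\theta^*=\mathrm{Exp}_a^{-1}u$, and $I\preceq H^*\preceq\zeta I$ by Lemma 7(2). The Frobenius norm of an $l$-linear map is at most $n^{l/2}$ times its operator norm. Hence the degree-$l$ block of $S^*$ has norm at most $B2^{-l}$, and $\|S^*\|_F\le B$.

For a level-$j$ cell $C$, let $y$ be the center of the level-$(j-1)$ cell containing it, with $y=0$ if $j=1$. Choose $P_C^*$ so that its term represents $\mathcal T_{z_C}-\mathcal T_y$ within distance $\rho_j$ of $z_C$. Since $\|z_C-y\|\le2\rho_j$, Taylor's theorem bounds the $l$-th derivative of this difference at $z_C$ by $B(k+1)!\,4^{k+1}(2\rho_j)^{k+1-l}$. It follows that
$$\|P_C^*\|_F\le B'\rho_j^{k+1}/\nu_j=\tau_j/2.$$
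This defines $\Theta^*\in\mathcal C$. The polynomials telescope at $z_t$, so
$$\|w_t(\Theta^*;z_t)-w(z_t)\|\le B(4\rho_L)^{k+1}.$$

**The ONS inequality.** For $U\in\mathcal C$ and $p=\langle b_t,\Theta_t-U\rangle$, expanding the square in Step 4 gives
$$2p-p^2\le\|\Theta_t-U\|_{A_{t-1}}^2-\|\Theta_{t+1}-U\|_{A_t}^2+\|b_t\|_{A_t^{-1}}^2.\tag{4}$$
Let $A$ be the final matrix of the epoch and $\Lambda=\sum_{t\in I}\|b_t\|_{A_t^{-1}}^2$. As in Hazan et al. (2007), $\Lambda\le\ln(\det A/\det A_0)$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. The block of $(\theta,H,S)$ has dimension at most $2n^{k+1}$, and on the remaining block we use $\ln\det(I+X)\le\operatorname{tr}X$. This gives
$$\Lambda\le2n^{k+1}\ln(1+T)+|I|\sum_j\nu_j^2.\tag{5}$$

**Paying for the cells.** Let $m_j$ count the times that Step 5 selects level $j$. Each selection opens one cell at each level $i\ge j$, and $\sum_{i\ge j}\tau_i^2\le\frac43\tau_j^2$. Thus
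$$\tfrac12\sum_C\|P_C^*\|_F^2\le1+\tfrac16\sum_jm_j\tau_j^2.$$
Put $p_t=\langle b_t,\Theta_t-\Theta^*\rangle$. Sum (4) with $U=\Theta^*$, and bound the final squared distance from below by $\lambda\|\theta-\theta^*\|^2$. We obtain
$$\sum_{t\in I}\Big(p_t-\frac{p_t^2}2\Big)\le\lambda\langle\theta,\theta^*\rangle-\frac\lambda2\|\theta\|^2+n\zeta^2+B^2+\frac16\sum_jm_j\tau_j^2+\frac\Lambda2.\tag{6}$$

Now put $q_{j,t}=\langle b_t,\Delta_{j,t}\rangle$ and $q_t=\sum_jq_{j,t}$. Since $A_t\preceq2A_{t-1}$, we have $|q_{j,t}|\le\sqrt2\,\tau_j\|b_t\|_{A_t^{-1}}$. Sum (4) over each level-$j$ cell, with $U$ equal to its opening iterate. The initial distance is zero, and in $m_j$ of these cells the final distance exceeds $\tau_j$. Summing over levels gives
$$\sum_{t\in I}q_t\le L\Lambda-\frac12\sum_jm_j\tau_j^2,\qquad2\sum_{t\in I}q_t^2\le\Lambda.\tag{7}$$

Finally, $p_t+q_t=\langle b_t,\hat\Theta_t-\Theta^*\rangle$ differs from $s_t(u)$ by at most $\delta:=\frac14(1/T+B(4\rho_L)^{k+1})\le\frac12$. Hence
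$$s_t(u)-s_t(u)^2\le p_t-\tfrac12p_t^2+q_t+2q_t^2+2\delta.$$
When we add (6) and (7), the terms containing $m_j$ have a nonpositive sum. Substituting (5) yields (1). ∎

### B.3 Proofs of Theorems 1 and 2

Lemmas 2 and 4 give $\beta\,\mathrm{Regret}_T\le65\zeta D^2c/\rho^2+\epsilon T$.

For Theorem 1, use Lemma 3(1). Take the largest $\rho\le T^{-1/(2k+4)}$ allowed by Lemma 4. Then
$$c=O(n^{k+1}\log^2T),\qquad\rho^{-2}=O\big(T^{1/(k+2)}+n^{k+1}\log^2T\big).$$
Also $\rho_L\le\rho/T$ and $\sum_j\nu_j^2=O(n^k\rho^{2k+2}\log^2T)$. Thus $\epsilon T=O(n^kT^{1/(k+2)}\log^3T)$, which proves the bound.

For Theorem 2, use Lemma 3(2). We may take $\kappa=-\frac12$, so $\zeta=O(D)$. Set $\rho=\min\{1/(4000nB),\frac14T^{-1/(k+1)}\}$. Then $\epsilon T\le1+B$. The choice of $k$ gives
$$n^k\le n\,e^{\sqrt{2\ln n\ln T}},\qquad T^{2/(k+1)}\le e^{\sqrt{2\ln n\ln T}},$$
and the bound follows. ∎

## C Omitted Proofs in Section 6

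### C.1 Proof of Theorem 3

Notation in this proof is local. The positive constants $c,C$ depend only on $k$, and never on $n$. We fix small constants $c_1,\dots,c_6$ in that order. The Euclidean norm is written $|\cdot|$.

**The base space.** We use the Klein model of hyperbolic space on the open unit ball of $\mathbb R^n$. Its metric $\mathfrak g_0$ has inverse $(1-|x|^2)(I-xx^\top)$. Its geodesics are chords and solve
$$\gamma''+\frac{2\langle\gamma,\gamma'\rangle}{1-|\gamma|^2}\gamma'=0.$$
Its distance satisfies $d_0(x,y)\ge|x-y|$. Let $\mathcal K=\{|x|\le\frac34\}$, which has $d_0$-diameter below $1.95$. On $\mathcal K$, the inverse exponential map is $W_0=\ell(x,u)(u-x)$ with $c\le\ell\le C$.

For $\sigma=2\pi/N$, set
$$\delta=\sigma/200,\qquad J=\lfloor c_1\sigma^{-2}\rfloor,\qquad\eta=c_2\delta^{k+1},\qquad m=\lfloor c_6\eta^{-2}\rfloor.$$
Take the largest integer $N$ with $Jm\le T$. For large $T$, $\delta$ is as small as needed and $J\ge cT^{1/(k+2)}$. The game has $J$ blocks of $m$ rounds, followed by zero losses.

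**The comparator.** Write $\mathbb R^n=\mathbb R\times\mathbb C^3\times\mathbb R^{n-7}$, and let $x^1$ be the first coordinate. Let $\vartheta_0=0,\vartheta_1,\dots,\vartheta_J$ be a walk on $(\mathbb R/2\pi\mathbb Z)^3$ whose coordinates take independent uniform steps $\pm\sigma$. Independently, draw a uniform unit vector $v$ in the last factor and uniform signs $\varepsilon_1,\dots,\varepsilon_J$. Set
$$u=\big(0,\ e^{i\vartheta_J}/10,\ v/2\big)\in\mathcal K.$$
Let $p_j$ minimize the $1$-strongly gsc-convex function
$$\Psi_j(x)=\tfrac12\,\mathbb E\big[d_0(x,u)^2\mid\vartheta_1,\dots,\vartheta_j\big].$$
Call block $j$ *fresh* if $\vartheta_j\notin\{\vartheta_1,\dots,\vartheta_{j-1}\}$.

**Lemma 5.** We have $p_j=(0,\varrho_je^{i\vartheta_j},0)$ with $\frac1{20}\le\varrho_j\le\frac1{10}$. The points of distinct fresh blocks are more than $6\delta$ apart. Each block is fresh with probability at least $c$.

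*Proof.* The conditional law of $u$ is invariant under negating the first or last factor. It is also invariant under reflecting each complex plane across the corresponding angle of $\vartheta_j$, and under permuting the planes after aligning these angles. These maps are isometries, so uniqueness of the minimizer gives the stated form.

The minimizer lies in $\mathcal K$, and stationarity reads $p_j=\mathbb E[\ell u]/\mathbb E[\ell]$. Hence $10\varrho_j=\mathbb E[\ell\cos\Delta]/\mathbb E[\ell]$, where $\Delta$ is one coordinate of $\vartheta_J-\vartheta_j$. Since $\mathbb E[1-\cos\Delta]\le c_1/2$, the bounds on $\varrho_j$ hold for small $c_1$. Points at distinct sites are then at least $\frac1{10}\sin(\sigma/2)\ge\sigma/(10\pi)>6\delta$ apart.

Run the walk backward from time $j$ and lift it to $\mathbb R^3$. The lifted walk is transient, so it never returns with an absolute probability $p_*>0$. By Kolmogorov's inequality, some coordinate moves by $2\pi$ within $J$ steps with probability at most $3c_1/(4\pi^2)\le p_*/2$. Thus block $j$ is fresh with probability at least $p_*/2$. ∎

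**The lenses.** Put $h(x)=2\langle x,v\rangle$, so that $h(u)=1$. For $h(x)<1$, let
$$\pi(x)=\frac{x-h(x)u}{1-h(x)}$$
be the central projection from $u$ onto $v^\perp$. Fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$. The first is supported in $[\frac14,\frac34]$ and equals one on $[\frac13,\frac23]$. The second equals one on $(-\infty,4]$ and zero on $[9,\infty)$. Define
$$\phi(x)=\eta\,x^1\chi(h(x))\sum_{j\text{ fresh}}\varepsilon_j\,\omega\Big(\frac{|\pi(x)-p_j|^2}{\delta^2}\Big),\qquad\mathfrak g=e^{2\phi}\mathfrak g_0,$$
with $\phi=0$ where $h\geq\frac34$. By Lemma 5, the summands have disjoint supports. On the support of $\phi$ we have $|x|\le0.6$, $\langle x,v\rangle\ge\frac18$ and $|x^1|\le3\delta$. Therefore
$$\|\mathrm D^l\phi\|\le C\eta\delta^{1-l}\le Cc_2\qquad(0\le l\le k+2).$$

The two connections differ by $(X,Y)\mapsto d\phi(X)Y+d\phi(Y)X-\mathfrak g_0(X,Y)\nabla_0\phi$. So $\nabla^j\mathrm{Rm}$ changes by a fixed finite sum of terms in derivatives of $\phi$ of order at most $j+2$. No traces occur, so the change has norm at most $Cc_2$ for $j\le k$. Hyperbolic space has curvature $-1$ and $\nabla\mathrm{Rm}=0$. For small $c_2$, the metric $\mathfrak g$ is therefore Hadamard with the required bounds, and $\mathcal K$ has diameter at most $2$.

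Where $|x|>0.6$, geodesics remain straight, so $|x|$ has no local maximum along them. Thus $\mathcal K$ is gsc-convex for $\mathfrak g$. Its projection map is unchanged, since the metrics agree outside $\mathcal K$.

**Lemma 6.** For $x\in\mathcal K$, let $W=\mathrm{Exp}_x^{-1}u$ in the metric $\mathfrak g$. Then $|W-W_0|\le C\eta$. If block $j$ is fresh and $|x-p_j|\le\delta/2$, then
$$W^1=-\ell(x,u)\,x^1-\varepsilon_jb\qquad\text{for some }b\in[c\eta,C\eta].$$

*Proof.* The $\mathfrak g$-geodesic $\gamma:[0,1]\to\mathcal K$ from $x$ to $u$ satisfies
$$\gamma''+q\gamma'=|\gamma'|_{\mathfrak g_0}^2\nabla_0\phi,\qquad q=\frac{2\langle\gamma,\gamma'\rangle}{1-|\gamma|^2}+2\,d\phi(\gamma').\tag{8}$$
This is the base equation with a forcing term of size $O(\eta)$. By Grönwall's inequality, the base geodesic with initial velocity $W$ ends within $C\eta$ of $u$. Since the base inverse exponential map is Lipschitz, $|W-W_0|\le C\eta$. A second application shows that $\gamma$ is $C\eta$-close, in position and velocity, to the base geodesic $\gamma_0$ from $x$ to $u$.

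Suppose now that $|x-p_j|\le\delta/2$. Then $|h(x)|\le\delta$ and $|x-u|\le0.7$, so $|\pi(x)-p_j|\le\frac32\delta$. The map $\pi$ is constant along $\gamma_0$ before it reaches $u$. For small $c_2$, it follows that $|\pi(\gamma)-p_j|<2\delta$ whenever $h(\gamma)\le\frac34$. Thus $\phi=\varepsilon_j\eta x^1\chi(h)$ near $\gamma$. Since $|\gamma^1|\le\delta$, the first coordinate of the right side of (8) is
$$F=\varepsilon_j\eta\,|\gamma'|_{\mathfrak g_0}^2(1-|\gamma|^2)\,\chi(h(\gamma))+O(\eta\delta).$$
Put $E(s)=\exp\int_0^sq$ and $I=\int_0^1E^{-1}$. Integrating (8) twice and using $u^1=0$ gives
$$W^1=-\frac{x^1}I-\frac1I\int_0^1\!\!\int_0^s\frac{E(s')}{E(s)}F(s')\,ds'\,ds.$$
The same integration for $\gamma_0$ shows that its value of $1/I$ is $\ell(x,u)$. Hence $x^1/I=\ell x^1+O(\eta\delta)$.

Along $\gamma$, the height $h$ passes from at most $\delta$ to $1$ at bounded speed. So $\chi(h(\gamma(s')))=1$ on a set of times $s'\le1-c$ of measure at least $c$. The factors $E$, $I$, $|\gamma'|_{\mathfrak g_0}$ and $1-|\gamma|^2$ all lie in $[c,C]$. For small $\delta$, the leading part of the double integral dominates the $O(\eta\delta)$ errors, which proves the claim. ∎

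**The losses.** In each round of block $j$, draw an independent sign $\xi_t$ with mean $\varepsilon_j\eta$. If the block is not fresh, the loss is zero. Otherwise, define the subgradient as the covector
$$g_t=\begin{cases}c_3\delta\cdot\mathrm d\big(d_0(\cdot,p_j)\big)(x_t),&|x_t-p_j|>\delta/2,\\ c_5(\xi_t+c_4x_t^1)\,\mathrm dx^1,&|x_t-p_j|\le\delta/2.\end{cases}$$
Its norm is at most $\frac18$. Put $r_t=-g_t(\mathrm{Exp}_{x_t}^{-1}u)$. Lemma 8 gives an admissible loss with this subgradient, with $f_t(x_t)=0$, and with
$$f_t(x_t)-f_t(u)=\ln(1+r_t)\ge r_t-r_t^2.$$

**The ideal game.** First let the geometry oracle answer according to $\mathfrak g_0$, and identify covectors with vectors through $\mathfrak g_0$. We still compute $r_t$ in $\mathfrak g$.

For a round $t$ of block $j$, let $\mathcal F_t$ be generated by the learner's seed, by $\vartheta_1,\dots,\vartheta_j$, and by the earlier signs $\xi$. Then $x_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $v$ and the future steps of the walk keep their original law and are independent of $\varepsilon_j$. Write $\mathbb E_t$ for this conditional expectation, and suppose the block is fresh.

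If $|x_t-p_j|>\delta/2$, we use $\mathbb E_t[W_0]=-\nabla_0\Psi_j(x_t)$. Strong convexity of $\Psi_j$ and Lemma 6 give
$$\mathbb E_t[r_t-r_t^2]\ge c_3\delta\big(d_0(x_t,p_j)-C\eta\big)-Cc_3^2\delta^2\ge c_3\delta^2/4\ge c_3\eta^2/4.$$

Otherwise, put $y=x_t^1$ and $\bar\varepsilon_t=\mathbb E_t[\varepsilon_j]$. By Lemma 6, $r_t=c_5(\xi_t+c_4y)(\ell y+\varepsilon_jb)$. Given $\mathcal F_t$, the factor $\ell$ is independent of $\varepsilon_j$. Averaging over $\xi_t$ first, we obtain
$$\frac{\mathbb E_t[r_t]}{c_5}\ge c\eta^2+cc_4y^2-C\eta|y|\big(|\bar\varepsilon_t|+c_4\big)\ge\frac c2\big(\eta^2+c_4y^2\big)-\frac{C'}{c_4}\eta^2\bar\varepsilon_t^{\,2}.$$
The last step uses the AM–GM inequality and small $c_4$. Also $r_t^2\le Cc_5^2(y^2+\eta^2)$, which the positive term absorbs when $c_5$ is small.

In both cases, $\mathbb E_t[r_t-r_t^2]\ge\eta^2(c-C\bar\varepsilon_t^{\,2})$, with constants independent of $c_6$. By Bayes' rule, $\bar\varepsilon_t=\tanh(X\operatorname{artanh}\eta)$, where $X$ is the sum of the earlier signs in the block. This quantity is independent of the walk, and
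$$\mathbb E[\bar\varepsilon_t^{\,2}]\le4\eta^2(m+m^2\eta^2)\le8c_6.$$
For small $c_6$, Lemma 5 now shows that the expected regret against $u$ in the ideal game is at least $cJm\eta^2\ge c'T^{1/(k+2)}$.

**The real game.** Couple the two games using the same randomness. Projections agree in both. Every other call concerns a single point or a single chord. If its endpoints satisfy $\langle x,v\rangle<\frac18$, then the metrics agree near the whole chord. Geodesics in a Hadamard manifold are unique, so the answers agree. The feedback also agrees whenever $\langle x_t,v\rangle<\frac18$.

The ideal transcript is independent of $v$. For any fixed $|x|\le1$, the spherical cap bound gives $\Pr[\langle x,v\rangle\ge\frac18]\le e^{-(n-7)/128}$. The games therefore differ with probability at most
$$2(Q+T)e^{-(n-7)/128}\le1/T.$$
Regret against $u$ is at most $T$ in absolute value in either game, so the expectations differ by at most $2$.

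By averaging, some fixed choice of the walk, the signs $\varepsilon_j$ and $v$ attains the claimed bound. This choice fixes the manifold. For a deterministic learner, we can also fix the signs $\xi_t$ and compute the losses in advance by simulation. ∎

### C.2 Proof of Proposition 1

Let $\mathcal N$ be a maximal $1/T$-separated subset of $\mathcal K$. By volume comparison, small balls have at least their Euclidean volume, and a ball of radius $D+1$ has at most $e^{n\zeta}$ times its Euclidean volume. Thus $|\mathcal N|\le(2(D+1)Te^\zeta)^n$.

Let $r_t(u)=-\langle g_t,\mathrm{Exp}_{x_t}^{-1}u\rangle$. Give $u\in\mathcal N$ the weight $\prod_{s<t}(1+\beta r_s(u))$, and play the weighted barycenter, which lies in $\mathcal K$. Its stationarity condition says that the weighted mean of $r_t$ is zero. The total weight therefore stays equal to $|\mathcal N|$, and
$$\sum_t\ln(1+\beta r_t(u))\le\ln|\mathcal N|\qquad\forall u\in\mathcal N.$$
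By Lemma 7(4), each summand is $2\beta G$-Lipschitz in $u$. Passing from any $u\in\mathcal K$ to a nearest net point and applying (2) proves the claim. ∎

## D Technical Lemmas

**Lemma 7.** (Bridson and Haefliger, 1999; Zhang and Sra, 2016; Hu et al., 2023) Under Assumption 1, the following hold.

1. If $d(x,u)\le D+1$, then for every $V\in T_x\mathcal M$,
$$d(\mathrm{Exp}_xV,u)^2\le d(x,u)^2-2\langle V,\mathrm{Exp}_x^{-1}u\rangle+\zeta\|V\|^2.$$
2. The function $\frac12d(\cdot,u)^2$ has gradient $-\mathrm{Exp}_x^{-1}u$ at $x$. Its Hessian is at least $I$, and is at most $\zeta I$ within distance $D+1$ of $u$.
3. For all $x,y,u$,
$$\langle\mathrm{Exp}_y^{-1}u,\mathrm{Exp}_y^{-1}x\rangle+\langle\mathrm{Exp}_x^{-1}u,\mathrm{Exp}_x^{-1}y\rangle\ge d(x,y)^2.$$
4. The maps $\Pi_{\mathcal K}$ and $\mathrm{Exp}_x^{-1}$ are $1$-Lipschitz. If $x=\Pi_{\mathcal K}y$ and $u\in\mathcal K$, then $\langle\mathrm{Exp}_x^{-1}y,\mathrm{Exp}_x^{-1}u\rangle\le0$. The distance to a closed gsc-convex set is gsc-convex.

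The next lemma adapts a convex interpolation argument of Criscitiello and Boumal (2023).

**Lemma 8.** Under Assumption 1 with $D=2$, let $x,u\in\mathcal K$, and let $g\in T_x\mathcal M$ have $\|g\|\le\frac18$. There is a $1$-Lipschitz, $1$-exp-concave function $f$ on $\mathcal K$ with $g\in\partial f(x)$, $f(x)=0$, and
$$f(u)=-\ln\big(1-\langle g,\mathrm{Exp}_x^{-1}u\rangle\big).$$

*Proof.* Let $\gamma$ be a complete geodesic through $x$ and $u$, with unit direction $e$ at $x$ pointing toward $u$. If $x=u$, any $e$ will do. Write $g=ae+g_\perp$ with $g_\perp\perp e$. Put $q=\mathrm{Exp}_x(-3e)$ if $a\ge0$, and $q=\mathrm{Exp}_x(3e)$ otherwise. Define
$$\varphi(y)=|a|\big(d(y,q)-3\big)+\|g_\perp\|\,d(y,\gamma).$$
This function is gsc-convex and $\frac14$-Lipschitz, with $\varphi(x)=0$ and $\varphi(u)=a\,d(x,u)=\langle g,\mathrm{Exp}_x^{-1}u\rangle$. Its derivative at $x$ in direction $V$ is
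$$a\langle e,V\rangle+\|g_\perp\|\,\|V_\perp\|\ge\langle g,V\rangle,$$
so $g\in\partial\varphi(x)$.

Since $|\varphi|\le\frac12$ on $\mathcal K$, the function $f=-\ln(1-\varphi)$ is $1$-Lipschitz there, and $e^{-f}=1-\varphi$ is geodesically concave. Finally, $f\ge\varphi$ with equality at $x$, so $g\in\partial f(x)$. ∎
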